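\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sys}{\mathrm{S}}

\title{A short proof of the reformulation of the globalized distributionally robust chance-constrained support vector machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The globalized distributionally robust chance-constrained (GDRC) support vector machine of Li, Bao and Xing describes each class by moment bounds and a bound on the expected distance to a family of core sets. Their main theorem converts the resulting chance constraint into matrix inequalities. We derive these inequalities from Jensen's inequality and one separating hyperplane in a finite-dimensional space. No strong duality theorem or constraint qualification is used. The published statement needs two corrections: it fails when the constraint function is identically zero, and it can fail for two or more core sets. We prove the published equivalence for every nonzero constraint function when the core-set distance is convex, which the original proof takes for granted. For arbitrary core sets, the same argument gives an exact reformulation with one scalar weight per set. An example in the plane shows that no exact convex reformulation exists in that generality.
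\end{abstract}

\section{Introduction}\label{sec:intro}
A support vector machine (SVM) \cite{CV} separates two classes of data by a hyperplane with a large margin. When the features are random and their distribution is only partly known, one may require the margin to be respected with high probability under every distribution in an ambiguity set. Such a constraint must be put in finite form before it can be used in computation.

For ambiguity sets given by moments, many finite forms are known. Zymler et al.\ \cite{ZKR} obtained semi-definite programming (SDP) reformulations from second-order moment information, and Wang et al.\ \cite{WFP} treated the corresponding SVM. Hanasusanto et al.\ \cite{HRKW} considered generalized moment bounds. Li, Bao and Xing \cite{LBX} added a bound on the expected distance to several core sets and called the resulting model GDRC SVM. Their main result \cite[Theorem 3.1]{LBX} reformulates its chance constraint.

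The proof in \cite{LBX} dualizes three times. First, strong duality for optimization over measures \cite[Proposition 3.4]{Shapiro}, combined with the calculation of Delage and Ye \cite[Lemma 1]{DY}, produces a semi-infinite program. Second, the convex Farkas theorem \cite[Theorem 21.1]{Rock} removes an indicator function. Third, after a change of variables, a theorem of Ben-Tal et al.\ \cite[Theorem 1]{BBHV} separates a quadratic function from the distance to a core set. Duality for moment problems is also the route of the recent bilinear reformulation of chance constraints by Tian and Zeng \cite{TZ}.

Another line of work uses discrete distributions. Han et al.\ \cite{Han} reduced worst-case expectation problems to finite convex programs by passing to finitely many atoms and then merging atoms at their barycenters. Zhen et al.\ \cite{ZKW} replaced semi-infinite duality by a duality theory for finite convex programs with perspective functions, under Slater or compactness conditions. These two works are the closest in method to ours.

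This paper obtains all the multipliers at once, as the normal vector of a hyperplane. The individual devices are known. Separation in a space of moment vectors is classical \cite{Isii}, and our use of Jensen's inequality is the merging step of \cite[Lemma 3.1]{Han}. Duplicating a variable is the usual way to derive Fenchel duality, and unnormalized multipliers go back to John \cite{John}. The idea of excluding a zero multiplier by evaluating at the sample mean is taken from \cite{LBX}. Our contributions are as follows.
\begin{itemize}
\item We exhibit one convex set whose separation from the origin replaces all three dualizations. The proof needs no optimization over measures, finite reduction theorem, perspective function or Slater point.
\item We prove an exact reformulation for any number of core sets under the hypotheses of \cite{LBX}. It has one weight per core set. It reduces to the system of \cite{LBX} when the core-set distance is convex, in particular for a single core set.
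\item We show that \cite[Theorem 3.1]{LBX} is false as literally stated, and that neither of our two corrections can be omitted. The published system still gives the right optimal value with one core set per class, which is the setting of all the experiments in \cite{LBX}.
\end{itemize}

Section \ref{sec:model} recalls the model. Section \ref{sec:ref} states and proves the reformulation. Section \ref{sec:ex} gives the counterexamples, and Section \ref{sec:con} concludes.

\emph{Notations.} $\mathbb{S}^n$ is the space of symmetric $n\times n$ matrices and $\mathbb{S}^n_+$ is its positive semi-definite cone. We write $A\cdot B=\mathrm{tr}(A^\top B)$, and $\mathbf{1}$ is the all-ones vector. The support function of a set $Y$ is $\delta^*(v|Y)=\sup_{x\in Y}v^\top x$. As in \cite{LBX}, a double star denotes conjugation in both arguments:
\[
f^{**}(v,v')=\sup_{x,x'}\{v^\top x+v'^\top x'-f(x,x')\}.
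\]
A matrix inequality includes the requirement that the entries be finite.

\section{Distributionally robust chance-constrained SVM}\label{sec:model}
Let $y_1=1$ and $y_2=-1$ be the class labels, and let $C>0$ and $0<\varepsilon<1$. The GDRC SVM model is
\begin{equation}\label{eq:svm}
\begin{aligned}
\inf\quad & \tfrac12\|w\|_2^2+C(\xi_1+\xi_2)\\
\text{s.t.}\quad & \sup_{F\in\mathcal{D}_k}\mathbb{P}_F\{y_k(w^\top\tilde x+b)\leqslant 1-\xi_k\}\leqslant\varepsilon,\quad k=1,2,\\
& w\in\R^n,\quad b\in\R,\quad \xi_1,\xi_2\geqslant0.
\end{aligned}
\end{equation}
The two chance constraints are reformulated separately, so we fix a class and drop the index $k$. With
\[
\ell(x)=y(w^\top x+b)-1+\xi,
\]
the constraint becomes
\begin{equation}\label{eq:cc}
\sup_{F\in\mathcal{D}}\mathbb{P}_F\{\ell(\tilde x)\leqslant0\}\leqslant\varepsilon.
\end{equation}

The moment data are $\mu\in\R^n$, $\Sigma\succ0$, $\gamma_1\geqslant0$ and $\gamma_2>0$. For $j=1,\dots,m$ we are given a nonempty compact convex core set $Y_j\subset\R^n$, a constant $\theta_j\geqslant0$, and a jointly convex function $\phi_j:\R^n\times\R^n\to[0,\infty)$ with $\phi_j(x,x)=0$ for all $x$. This covers the setting of \cite{LBX}, where the core sets are affine images of norm balls. The sign and finiteness conventions left implicit there are spelled out in the same authors' earlier paper \cite[Section 2]{LBX2}. Put
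\[
d_j(x)=\theta_j\min_{p\in Y_j}\phi_j(x,p),\qquad d(x)=\min_{1\leqslant j\leqslant m}d_j(x).
\]
Each $d_j$ is finite and non-negative. It is also convex, being a partial minimum of a jointly convex function over a convex set. The \emph{core-set distance} $d$ need not be convex.

As in \cite[Section 3.1]{LBX}, the sample space is $\R^n$. The ambiguity set $\mathcal{D}$ consists of all probability distributions $F$ on $\R^n$ such that
\begin{equation}\label{eq:D}
E_F[\tilde x]\in\mathcal{E},\qquad
E_F[(\tilde x-\mu)(\tilde x-\mu)^\top]\preceq\gamma_2\Sigma,\qquad
E_F[d(\tilde x)]\leqslant1,
\end{equation}
where $\mathcal{E}=\{a\mid(a-\mu)^\top\Sigma^{-1}(a-\mu)\leqslant\gamma_1\}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ell}
\max_{a\in\mathcal{E}}g^\top(a-\mu)=\sqrt{\gamma_1}\,\|\Sigma^{1/2}g\|_2\qquad\text{for all }g\in\R^n.
\end{equation}

\section{Reformulation of GDRC SVM}\label{sec:ref}
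\subsection{Reformulation of the chance constraint}
For $r\geqslant0$ and $v\in\R^n$, write
\[
c_j(r,v)=\delta^*(v|Y_j)+(r\theta_j\phi_j)^{**}(v,-v).
\]
Given weights $\kappa\in\R^m_+$, let $\Sys(\kappa)$ be the following system in the variables listed in its last row:
\begin{equation}\label{eq:S}
\left\{
\begin{aligned}
& t+\Lambda\cdot(\gamma_2\Sigma+\mu\mu^\top)+\sqrt{\gamma_1}\,\|\Sigma^{1/2}(q+2\Lambda\mu)\|_2+q^\top\mu+r\leqslant\varepsilon\tau,\\[2pt]
& \begin{bmatrix}\Lambda&\frac12(v_j+q+\kappa_jyw)\\[2pt]
\frac12(v_j+q+\kappa_jyw)^\top&t-\tau+\kappa_j(yb-1+\xi)-c_j(r,v_j)\end{bmatrix}\succeq0\quad\forall j,\\[2pt]
& \begin{bmatrix}\Lambda&\frac12(u_j+q)\\[2pt]
\frac12(u_j+q)^\top&t-c_j(r,u_j)\end{bmatrix}\succeq0\quad\forall j,\\[2pt]
& \Lambda\in\mathbb{S}^n_+,\quad q,v_j,u_j\in\R^n,\quad t\in\R,\quad r,\tau\geqslant0.
\end{aligned}
\right.
\end{equation}
Then $\Sys(\mathbf{1})$ is exactly the system (7) of \cite{LBX}. Theorem 3.1 of that paper asserts that its solvability is equivalent to \eqref{eq:cc} when the core sets contain $\mu$. The corrected statement is the following.

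\begin{theorem}\label{thm:main}
Suppose that $\mu\in Y_j$ for at least one $j$.
\begin{enumerate}
\item[(i)] The constraint \eqref{eq:cc} holds if and only if $\ell\not\equiv0$ and $\Sys(\kappa)$ is solvable for some nonzero $\kappa\in\R^m_+$.
\item[(ii)] If $d$ is convex, in particular if $m=1$, then \eqref{eq:cc} holds if and only if $\ell\not\equiv0$ and $\Sys(\mathbf{1})$ is solvable.
\end{enumerate}
\end{theorem}

We use the separation theorem in its basic form \cite[Theorem 11.3]{Rock}: \emph{if a nonempty convex subset $\mathcal{C}$ of a finite-dimensional Euclidean space does not contain $0$, then some $\pi\neq0$ satisfies $\langle\pi,c\rangle\geqslant0$ for all $c\in\mathcal{C}$.} The set $\mathcal{C}$ need not be closed or have an interior point.

\begin{proof}
\emph{Step 1: scalar form of the system.}
The convex function $h\mapsto\phi_j(x+h,x'+h)$ is bounded above by $\frac12\phi_j(2x,2x')+\frac12\phi_j(2h,2h)=\frac12\phi_j(2x,2x')$, so it is constant. Thus $\phi_j(x,x')=\phi_j(x-x',0)$, and
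\[
c_j(r,v)=\sup_{p\in Y_j,\;h\in\R^n}\{v^\top(p+h)-r\theta_j\phi_j(h,0)\}
=\sup_{x'\in\R^n}\{v^\top x'-rd_j(x')\},
\]
where we substituted $x'=p+h$. Set $g=q+2\Lambda\mu$, $v_{j1}=v_j$, $v_{j0}=u_j$ and
\[
Q(x)=x^\top\Lambda x+q^\top x+t=Q(\mu)+g^\top(x-\mu)+(x-\mu)^\top\Lambda(x-\mu).
\]
A matrix in $\mathbb{S}^{n+1}$ is positive semi-definite exactly when its quadratic form is non-negative at all vectors $(x,1)$. Hence $\Sys(\kappa)$ says that $\Lambda\succeq0$, $r,\tau\geqslant0$, and
\begin{gather}
Q(\mu)+\sqrt{\gamma_1}\,\|\Sigma^{1/2}g\|_2+\gamma_2\Lambda\cdot\Sigma+r\leqslant\varepsilon\tau,\label{eq:A}\\
Q(x)+rd_j(x')+v_{js}^\top(x-x')\geqslant s\bigl(\tau-\kappa_j\ell(x)\bigr)\label{eq:B}
\end{gather}
for all $x,x'\in\R^n$, all $j$ and $s\in\{0,1\}$.

We record two consequences. Taking $x'=x$ in \eqref{eq:B} and minimizing over $j$ gives
\begin{equation}\label{eq:major}
Q+rd\geqslant0\ \text{ everywhere},\qquad Q+rd\geqslant\tau\ \text{ wherever }\kappa_j\ell\leqslant0\text{ for all }j.
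\end{equation}
Since $d(\mu)=0$, all four terms on the left of \eqref{eq:A} are non-negative. If $\tau=0$, they all vanish. Then $r=0$ and $\Lambda=0$, so $Q$ is a non-negative affine function with $Q(\mu)=0$. Therefore
\begin{equation}\label{eq:zero}
\tau=0\quad\Longrightarrow\quad r=0\ \text{ and }\ Q\equiv0.
\end{equation}

\emph{Step 2: sufficiency.}
Let $\Sys(\kappa)$ have a solution, with $\kappa\neq0$ and $\ell\not\equiv0$. For $F\in\mathcal{D}$, the relations \eqref{eq:major}, \eqref{eq:D}, \eqref{eq:ell} and \eqref{eq:A} give
\[
\tau\,\mathbb{P}_F\{\ell(\tilde x)\leqslant0\}\leqslant E_F[Q(\tilde x)+rd(\tilde x)]\leqslant\varepsilon\tau.
\]
This proves \eqref{eq:cc} if $\tau>0$. If $\tau=0$, then \eqref{eq:zero} and \eqref{eq:B} with $x'=x$ give $\kappa_j\ell\geqslant0$ on $\R^n$ for all $j$. The nonzero affine function $\ell$ is then a positive constant, and \eqref{eq:cc} holds again.

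\emph{Step 3: necessity.}
Assume \eqref{eq:cc}. Since the point mass at $\mu$ lies in $\mathcal{D}$, we have $\ell\not\equiv0$. Let $e_j$ and $e_{js}$ denote the standard basis vectors of $\R^m$ and $\R^{2m}$. For
\[
\omega=(j,s,x,x',a)\in\Omega=\{1,\dots,m\}\times\{0,1\}\times\R^n\times\R^n\times\mathcal{E},
\]
define a vector $z(\omega)$, and a convex cone $K$ in the same space, by
\begin{gather*}
z(\omega)=\Bigl(x-a,\ \ (x-\mu)(x-\mu)^\top-\gamma_2\Sigma,\ \ d_j(x')-1,\ \ \varepsilon-s,\ \ s\ell(x)e_j,\ \ (x-x')e_{js}^\top\Bigr),\\
K=\{0\}\times\mathbb{S}^n_+\times\R_+\times(0,\infty)\times\R^m_+\times\{0\}\ \subset\ \R^n\times\mathbb{S}^n\times\R\times\R\times\R^m\times\R^{n\times2m}.
\end{gather*}

We claim that $0\notin\operatorname{conv}z(\Omega)+K$. Otherwise some random element $\tilde\omega=(\tilde\jmath,\tilde s,\tilde x,\tilde x',\tilde a)$ of $\Omega$, taking finitely many values, satisfies $E[z(\tilde\omega)]\in-K$. The last block of this relation says that
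\[
\bar x:=E[\tilde x\mid\tilde\jmath,\tilde s]=E[\tilde x'\mid\tilde\jmath,\tilde s].
\]
The first three blocks and Jensen's inequality give
\begin{gather*}
E[\bar x]=E[\tilde a]\in\mathcal{E},\qquad
E[(\bar x-\mu)(\bar x-\mu)^\top]\preceq E[(\tilde x-\mu)(\tilde x-\mu)^\top]\preceq\gamma_2\Sigma,\\
E[d(\bar x)]\leqslant E[d_{\tilde\jmath}(\bar x)]\leqslant E[d_{\tilde\jmath}(\tilde x')]\leqslant1.
\end{gather*}
So the distribution of $\bar x$ belongs to $\mathcal{D}$. Because $\ell$ is affine, the fifth block gives $\ell(\bar x)\leqslant0$ on every event $\{\tilde\jmath=j,\tilde s=1\}$ of positive probability. The fourth block gives $\mathbb{P}\{\tilde s=1\}>\varepsilon$. This contradicts \eqref{eq:cc} and proves the claim.

By separation, there is a nonzero $\pi=(g,\Lambda,r,\tau,\kappa,V)$ with
\[
\langle\pi,z(\omega)+\lambda c\rangle\geqslant0\qquad\text{for all }\omega\in\Omega,\ c\in K,\ \lambda>0.
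\]
Letting $\lambda\to\infty$ shows that $\pi$ is non-negative on $K$ and hence on its closure. Thus $\Lambda\succeq0$, $r,\tau\geqslant0$ and $\kappa\geqslant0$. Letting $\lambda\to0$ gives $\langle\pi,z(\omega)\rangle\geqslant0$. Let $v_{js}$ be the columns of $V$, put $q=g-2\Lambda\mu$, and choose $t$ so that \eqref{eq:A} is an equality. When $a$ attains the maximum in \eqref{eq:ell}, we obtain
\[
0\leqslant\langle\pi,z(\omega)\rangle=Q(x)+rd_j(x')+v_{js}^\top(x-x')-s\bigl(\tau-\kappa_j\ell(x)\bigr).
\]
This is \eqref{eq:B}, so $\Sys(\kappa)$ is solvable.

Suppose that $\kappa=0$. Then \eqref{eq:major} and \eqref{eq:A} give $\tau\leqslant Q(\mu)\leqslant\varepsilon\tau$, so $\tau=0$. By \eqref{eq:zero}, $r$, $g$ and $\Lambda$ vanish. Now \eqref{eq:B} reads $v_{js}^\top(x-x')\geqslant0$ for all $x,x'$, so $V=0$. This contradicts $\pi\neq0$, and (i) is proved.

Finally, let $d$ be convex. Step 3 used only that the $d_j$ are finite convex functions with minimum $d$, and that $d(\mu)=0$. We may therefore apply it to the family consisting of $d$ alone. It yields a solution of \eqref{eq:A} and \eqref{eq:B} with a single weight $\kappa>0$. Dividing all variables by $\kappa$ makes this weight $1$. Since $d_j\geqslant d$, the same two vectors $v_{10},v_{11}$ satisfy \eqref{eq:B} for each of the original $d_j$. Hence $\Sys(\mathbf{1})$ is solvable, which together with Step 2 proves (ii).
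\end{proof}

\subsection{Optimal value of the SVM model}
The condition $\ell\not\equiv0$ does not affect the optimal value of the classification problem.

\begin{proposition}\label{prop:value}
Suppose that for each class $\mu$ lies in one of the core sets. Let $v^*$ be the optimal value of \eqref{eq:svm}, and let $\hat v$ be the optimal value after each chance constraint is replaced by its system $\Sys(\mathbf{1})$. Then $v^*\leqslant\hat v$. Equality holds if the core-set distance of each class is convex.
\end{proposition}

\begin{proof}
Let both systems be solvable at $(w,b,\xi_1,\xi_2)$. They remain solvable when $\eta>0$ is added to $\xi_1$ and $\xi_2$, since only diagonal entries increase. For all small $\eta>0$, neither constraint function is then identically zero. By Theorem \ref{thm:main}(i) the new point is feasible in \eqref{eq:svm}, and its cost is larger by $2C\eta$. Letting $\eta\to0$ gives $v^*\leqslant\hat v$. In the convex case, Theorem \ref{thm:main}(ii) gives the opposite inequality.
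\end{proof}

\section{Counterexamples}\label{sec:ex}
Theorem \ref{thm:main} differs from \cite[Theorem 3.1]{LBX} in the condition $\ell\not\equiv0$ and in the weights. This section shows that the statement is false without either one.

\subsection{Vanishing constraint function}
Take $w=0$, $b=0$ and $\xi=1$, so that $\ell\equiv0$. The probability in \eqref{eq:cc} is $1$ for every $F\in\mathcal{D}$, and the constraint fails. Yet setting all variables to zero solves $\Sys(\mathbf{1})$. This spurious solution enters the proof in \cite{LBX} when a positive multiplier is replaced by its reciprocal and the reciprocal is then allowed to be zero.

\subsection{Two core sets}
The proof in \cite{LBX} applies the Farkas theorem to the function $Q+rd-1$, which it asserts to be convex. A minimum of convex functions need not be convex, and the following example shows that the conclusion can fail too. Take
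\begin{equation}\label{eq:data}
\begin{gathered}
n=m=2,\quad\mu=0,\quad\Sigma=I_2,\quad\gamma_1=\gamma_2=1,\quad\varepsilon=0.05,\quad\theta_1=\theta_2=400,\\
\phi_j(x,x')=\|x-x'\|_2,\qquad Y_j=\{A_j\zeta\mid\|\zeta\|_2\leqslant1\},\\
A_1=\operatorname{diag}(6,\tfrac1{30}),\qquad A_2=\operatorname{diag}(\tfrac1{30},6).
\end{gathered}
\end{equation}
The core sets are two thin ellipses forming a cross, and both contain $\mu$ in their interiors.

\begin{proposition}\label{prop:nonconvex}
For the data \eqref{eq:data} and $y=1$, the set of $(w,b,\xi)$ satisfying \eqref{eq:cc} is not convex. Moreover, at $w=-(1.1,0.9)^\top$, $b=7$, $\xi=0$, the constraint \eqref{eq:cc} holds but $\Sys(\mathbf{1})$ has no solution.
\end{proposition}

\begin{proof}
Fix $b=7$ and $\xi=0$, so that $\ell(x)=6+w^\top x$. Consider
\[
w^1=-(1.1,0.9)^\top,\qquad w^2=-(0.9,1.1)^\top,\qquad w^0=\tfrac12(w^1+w^2)=-(1,1)^\top.
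\]

Put mass $1/36$ at each of $(6,0)$ and $(0,6)$, and the remaining mass at the origin. This distribution has mean $(1/6,1/6)$ and second moment matrix $I_2$, and it is supported in $Y_1\cup Y_2$. It therefore lies in $\mathcal{D}$. For $w=w^0$ it gives the event $\{\ell\leqslant0\}$ probability $1/18>\varepsilon$. So \eqref{eq:cc} fails at $w^0$.

Now let $w=w^1$, and let $x$ satisfy $\ell(x)\leqslant0$ and $d(x)\leqslant120$. Then $x$ is within distance $3/10$ of one of the ellipses. Hence it is within distance $3/10+1/30=1/3$ of one of the segments $[-6,6]\times\{0\}$ and $\{0\}\times[-6,6]$. The second case is impossible, because it would give
\[
1.1x_1+0.9x_2\leqslant5.4+\tfrac13\|w^1\|_2<5.9.
\]
Thus $|x_2|\leqslant1/3$, and $x_1\geqslant(6-0.3)/1.1>5$. By Markov's inequality, every $F\in\mathcal{D}$ satisfies
\[
\mathbb{P}_F\{\ell(\tilde x)\leqslant0\}\leqslant\mathbb{P}_F\{\tilde x_1^2>25\}+\mathbb{P}_F\{d(\tilde x)>120\}\leqslant\frac1{25}+\frac1{120}=\frac{29}{600}<\varepsilon.
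\]
So \eqref{eq:cc} holds at $w^1$. Exchanging the two coordinates shows that it holds at $w^2$, which proves the first assertion.

For $\kappa=\mathbf{1}$, the inequalities \eqref{eq:A} and \eqref{eq:B} define a convex set jointly in $(w,b,\xi)$ and the auxiliary variables. If $\Sys(\mathbf{1})$ were solvable at $w^1$, it would be solvable at $w^2$ by symmetry, and hence at $w^0$. By Theorem \ref{thm:main}(i), \eqref{eq:cc} would then hold at $w^0$, a contradiction.
\end{proof}

Projections of convex sets are convex. Thus no system that is jointly convex in $(w,b,\xi)$ and auxiliary variables describes \eqref{eq:cc} for general core sets. In Theorem \ref{thm:main}(i) the nonconvexity is confined to the products $\kappa_j\ell$. The weights play a role similar to that of the scaling parameters for joint chance constraints in \cite{ZKR}.

\section{Conclusion}\label{sec:con}
We derived the reformulation of the GDRC SVM chance constraint from a single finite-dimensional separation. Conditional averaging shows that a convex set of moment vectors misses the origin, and the separating vector supplies all the multipliers. For a nonzero constraint function, the system of Li, Bao and Xing is always sufficient, and it is exact when the core-set distance is convex. With several core sets it can be strictly conservative, and one weight per core set restores the equivalence.

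\end{document}
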